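# Minimum sample size for positive false discovery rate control with *t*-tests: general densities and arbitrary rejection regions

Claude

*Autonomous unpublished manuscript*

**Abstract:** When many means are tested with *t* statistics, a target positive false discovery rate (pFDR) is attainable only if each null has enough observations. For non-normal data, Chi determined this number for certain prescribed sequences of extreme cut-offs. We study the minimum over all rejection regions of the ordinary *t* statistic, as the shift under false nulls tends to 0. The density of the data need not be continuous or have a finite variance, and the results are uniform as the target level or the proportion of false nulls tends to 0. We obtain the order of the minimum and variational bounds on its constant. The bounds coincide unless the variational problem has a degenerate tie, and they coincide for every log-concave density. Extreme cut-offs can overstate the minimum by an arbitrarily large factor. For normal, Student and gamma data, they are optimal among all scale-invariant tests. We also show that Chi's formula for split samples holds however fast the cut-off grows.

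## 1. Introduction

The false discovery rate [1] is the expected fraction of true nulls among the rejected ones, and the pFDR [13] is that expectation given at least one rejection. If the likelihood ratio of the test statistic is bounded, the pFDR has a positive lower bound [6]. For a given statistic, this bound can be reduced only by collecting more observations per null. Chi [4] asked how many are needed, and answered the question for *t*-tests on normal data.

For general distributions, the result of [4, Theorem 4.1] has three restrictions. It assumes exponential moments. It estimates the mean and the variance from separate samples. It considers only cut-offs $a_n\sqrt n$ with $a_n\to\infty$ at an unspecified slow rate.

The closest later work is [5], which treats the ordinary *t* statistic. It assumes a positive density whose logarithm has bounded higher derivatives, and cut-offs with $a_n\to\infty$ and $a_n^4=o(n/\ln n)$. Neither result says whether another rejection region would need less data.

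The available tail approximations do not settle this. For a fixed value of $a_n$, Shao [12] found the exponential rate, and sharper approximations appear in [3, 7, 9]. Zholud [14] treats fixed $n$ and a growing cut-off. The minimum sample size requires a comparison of the null and shifted densities on the whole line at once. That comparison is the subject of this article.

### 1.1. Setup and basic approach

We use the random effects model of [4]. Each null is false with probability $\pi$, independently of the others. Its data are $s(X_1+d),\dots,s(X_n+d)$, where $s>0$ is an unknown scale and $X,X_1,X_2,\dots$ are iid with density $f$. The shift $d$ is positive for false nulls and is replaced by 0 for true ones. The *t* statistic is $\sqrt{n-1}\,A_{n,d}$, where
$$A_{n,d}=\frac{\bar X+d}{V},\qquad V^2=\frac1n\sum_{i=1}^n(X_i-\bar X)^2 .$$

Let $P_{n,d}$ be the law of $A_{n,d}$ and put
$$\rho_n(d)=\sup_{B\text{ Borel}}\frac{P_{n,d}(B)}{P_{n,0}(B)},\qquad 0/0:=0 .$$
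By [4, (1.2)], the smallest pFDR is $(1-\pi)/(1-\pi+\pi\rho_n(d))$. For a target level $\alpha$, the minimum sample size is therefore
$$n_*=\min\{n\ge n_0:\rho_n(d)\ge Q\},\qquad Q=\frac{(1-\alpha)(1-\pi)}{\alpha\pi}.$$
Here $n_0$ is a fixed floor, whose role is explained after Theorem 2.1. We write $\bar\rho_n(d)$ and $\bar n_*$ when only half-lines $B=[a,\infty)$ are allowed.

The approach is to divide the shift into steps of order $1/n$ and find the effect of one step on the density of $A_{n,d}$. Away from 0 this is done by tilting $f$ with a Gaussian factor. Near 0 it is done by a change of variables.

**Notation.** $\|f\|$ is the supremum norm, $|B|$ is Lebesgue measure, and $\varphi$ is the standard normal density. Positive constants $C,c$ may change from line to line.

### 1.2. Outline of the other sections

Section 2 gives the asymptotics of $n_*$. Section 3 examines when extreme cut-offs attain it. Section 4 returns to the split-sample statistic of [4], and Section 5 is a summary. The technical proofs are in the Appendix.

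## 2. Multiple *t*-tests for general distributions

### 2.1. Main results

Assume that, for some $\gamma>0$,
$$f(x)\le C(1+|x|)^{-1-\gamma},\tag{2.1}$$
$$EX^+=EX^-\le\infty.\tag{2.2}$$
Condition (2.2) holds if $EX=0$ or if $f$ is symmetric.

For $0<r<1$ and $z>0$, let $Y=(X-z)/(rz)$ and define
$$\Phi(r,z,\lambda)=Ee^{\lambda(1-Y^2)/2},\qquad R(r,z)=\inf_{\lambda\ge0}\Phi(r,z,\lambda),\qquad R^*(r)=\sup_{z>0}R(r,z).$$
Let $\mathcal Z(r)$ be the set of maximizing $z$, and let $\lambda(r,z)$ be the minimizing $\lambda$. Their existence is shown in Lemma 2.1.

A value $a>0$ of $A_{n,d}$ will correspond to $r=(1+a^2)^{-1/2}$, so extreme cut-offs correspond to $r=0$. For that case put $M=\operatorname{ess\,sup}_{x>0}xf(x)$ and $\lambda(0,z)=1$. Let $\mathcal Z(0)$ consist of the points in each of whose neighborhoods $xf(x)$ has essential supremum $M$. This is a nonempty compact subset of $(0,\infty)$. Finally, let
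$$\kappa_-(r)=\min_{z\in\mathcal Z(r)}\frac{\lambda(r,z)}z,\qquad \kappa_+(r)=\max_{z\in\mathcal Z(r)}\frac{\lambda(r,z)}z,\qquad \kappa_\pm=\sup_{0\le r<1}\kappa_\pm(r).$$

**Theorem 2.1.** *Suppose (2.1) holds and $EX=0$. Fix $Q_0>1$ and a sufficiently large $n_0$. Then, as $d\downarrow0$, uniformly in $Q\ge Q_0$, both $n_*$ and $\bar n_*$ have exact order $(\ln Q)/d$, and*
$$\frac1{\kappa_+}-o(1)\le\frac{d\,n_*}{\ln Q}\le\frac{d\,\bar n_*}{\ln Q}\le\frac1{\kappa_-}+o(1).$$
*In particular, if $\kappa_-=\kappa_+=\kappa$, then $0<\kappa<\infty$ and*
$$n_*\sim\bar n_*\sim\frac{\ln Q}{\kappa d}.\tag{2.3}$$
*The statements about $\bar n_*$ need only (2.1) and (2.2).*

**Proposition 2.1.** *Under (2.1) and (2.2), $\kappa_-=\kappa_+$ in each of the following cases.*

a) *$f$ is log-concave.*

b) *For every $r\in[0,1)$, the set $\mathcal Z(r)$ is one point, or two points with different values of $\lambda(r,\cdot)$.*

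**Remark.** (1) The formula of [5] is $z_0(\ln Q)/d$, where $z_0$ is the unique maximizer of $zf(z)$. It keeps only the term $r=0$ of the supremum defining $\kappa$.

(2) Uniformity in $Q$ allows $\alpha$ and $\pi$ to tend to 0 with $d$ at any rate.

(3) The floor $n_0$ cannot be dropped. Let $f$ be uniform on $[-2,-1]\cup[1,2]$. The interval $(1/3,3)$ has probability 0 under $P_{2,0}$ and positive probability under $P_{2,d}$ for small $d>0$. Thus $\rho_2(d)=\infty$.

(4) We allow $\mathcal Z(r)$ to have several points, and do not use the uniqueness assertion of [9, Proposition 6.2].

### 2.2. Preliminaries

Shao's theorem [12, Theorem 1.1], after a change of parameters, states that if $EX=0$ or $EX^2=\infty$, then for $0<a<\infty$,
$$P_{n,0}([a,\infty))^{1/n}\to R^*\big((1+a^2)^{-1/2}\big).\tag{2.4}$$

For $n\ge6$, the pair $(\bar X,V^2)$ has a continuous density $p_n$; see Appendix A1. We use the following version of the density of $A_{n,d}$:
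$$g_{n,d}(a)=\int_0^\infty\sqrt w\;p_n(a\sqrt w-d,w)\,dw.\tag{2.5}$$

The next three lemmas assume (2.1) and (2.2), and are proved in the Appendix.

**Lemma 2.1.** *The set $O=\{(r,z):R(r,z)>0\}$ is open. On $O$, the minimizer $\lambda(r,z)$ is unique and positive, $\lambda$ and $R$ are real analytic, and $\partial_r\ln R=\lambda/r$.*

*The function $R$ is upper semicontinuous, and tends to 0 as $z\to0$ or $z\to\infty$, locally uniformly in $r$. Each $\mathcal Z(r)$ is nonempty and compact, and $R^*$ is positive and strictly increasing.*

*For $0<r<1$ and $z\in\mathcal Z(r)$, the law tilted by $e^{-\lambda(r,z)Y^2/2}$ satisfies*
$$\tilde EY=-r,\qquad\tilde EY^2=1.\tag{2.6}$$

**Lemma 2.2.** *Let $b_n\to0$, $nd_n\to\tau\in\mathbb R$ and $a_n\to a\in(0,\infty]$. Put $r=(1+a^2)^{-1/2}$. Then $g_{n,b_n}(a_n)>0$ for large $n$, and the sequence*
$$\ln\frac{g_{n,b_n+d_n}(a_n)}{g_{n,b_n}(a_n)}$$
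*is eventually bounded, with all limit points between $\tau\kappa_-(r)$ and $\tau\kappa_+(r)$.*

*For $a=\infty$, it suffices that $f$ is bounded, (2.1) holds for $x>0$, and $P(X>0)>0$.*

Integrating the case $a=\infty$ gives Theorem 1.1 of [5] without its smoothness conditions or its bound on $a_n$.

Say that sets $B_n$ *shrink to* $a\in[-\infty,\infty]$ if every neighborhood of $a$ eventually contains them.

**Lemma 2.3.** *Let $b_n\to0$ and $d_n=O(1/n)$. Then $P_{n,b_n+d_n}(B_n)\le(1+o(1))P_{n,b_n}(B_n)$ in each of the following cases.*

a) *$B_n=[a_n,\infty)$ with $\limsup a_n\le0$.*

b) *$E|X|<\infty$ and the Borel sets $B_n$ shrink to 0.*

### 2.3. Proofs of the main results

*Proof of Theorem 2.1.*

**Step 1: one shift of order $1/n$.** Let $b_n\to0$, $nd_n\to\tau\ge0$, and let $B_n$ be Borel sets. We claim that, along a subsequence,
$$P_{n,b_n+d_n}(B_n)\le e^{\tau\kappa'+o(1)}P_{n,b_n}(B_n)\tag{2.7}$$
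for some finite $\kappa'\le\kappa_+$.

Cut $B_n$ along the grid $\mathbb Z/n$. Some piece has a likelihood ratio at least that of $B_n$. Along a subsequence, these pieces shrink to a point $a$.

- If $a>0$, Lemma 2.2 gives (2.7) with $\kappa'=\kappa_+(r)$.
- If $a<0$, apply Lemma 2.2 to $-X$, $-b_n$ and $-d_n$. This gives (2.7) with $\kappa'=0$.
- If $a=0$, use Lemma 2.3 b).

For half-lines $[a_n,\infty)$ we may assume that $a_n$ converges in $[-\infty,\infty]$. If its limit is positive, then $a>0$. Otherwise Lemma 2.3 a) applies. So no moment is needed for half-lines.

**Step 2: upper bound on $\rho_n$.** Let $d\to0$ and $\liminf nd>0$. Put $k=\lceil nd\rceil$ and $d_n=d/k$. Along a subsequence, $nd_n\to\tau>0$.

For any $B_n$, one of the $k$ steps from $jd_n$ to $(j+1)d_n$ has a likelihood ratio at least the $k$th root of $P_{n,d}(B_n)/P_{n,0}(B_n)$. Apply (2.7) to that step, with $b_n=jd_n$. Since this can be done within any subsequence,
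$$\limsup\frac{\ln\rho_n(d)}{nd}\ \text{ is finite and at most }\kappa_+.\tag{2.8}$$

**Step 3: lower bound on $\bar\rho_n$.** Keep the regime of Step 2. Fix $a\in(0,\infty]$, the corresponding $r$, and $\epsilon>0$. For any $a_n\to a$, apply Lemma 2.2 to the step with the smallest density ratio at $a_n$. Since $a_n$ is arbitrary, there is a neighborhood of $a$ on which, for large $n$,
$$g_{n,d}\ge e^{nd(\kappa_-(r)-\epsilon)}g_{n,0}.$$

If $a=\infty$, the neighborhood contains a half-line, over which we integrate. If $a<\infty$, it contains some $[a,a']$ with $a'>a$. In that case $P_{n,0}([a,a'])\sim P_{n,0}([a,\infty))$, by (2.4) and the strict monotonicity of $R^*$. Taking the supremum over $r$, we get
$$\liminf\frac{\ln\bar\rho_n(d)}{nd}\ge\kappa_->0.\tag{2.9}$$
Together with (2.8), this shows $\kappa_-<\infty$.

**Step 4: inversion.** By Step 1 with $\tau=0$, there are $n_0$ and $\tau_0>0$ such that $\rho_n(d)<Q_0$ whenever $n\ge n_0$ and $nd\le\tau_0$. Hence $n_*d>\tau_0$.

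Take any sequences $d\to0$ and $Q\ge Q_0$. Applying (2.8) at $n=n_*$ gives the lower bound, including its order. Applying (2.9) at $n=\lceil(1+\epsilon)\ln Q/(\kappa_-d)\rceil$ gives the upper bound. The same argument restricted to half-lines proves the last assertion. □

*Proof of Proposition 2.1.* a) We show that each $\mathcal Z(r)$ is a single point. For $r=0$ this holds because $zf(z)$ is strictly log-concave where it is positive.

For $r>0$, let $D_n=\{x\in\mathbb R^n:\sum(x_i-1)^2\le nr^2\}$. Cramér's theorem for half-lines [8, Corollary 2.2.19] gives
$$R(r,z)=\lim_nP\big((X_1,\dots,X_n)\in zD_n\big)^{1/n}.$$
A log-concave density defines a log-concave measure [11], and $D_n$ is convex. So $R(r,\cdot)$ is log-concave. If it had two maximizers, it would be constant between them. By analyticity it would then be constant on the open interval where it is positive, contradicting the compactness of $\mathcal Z(r)$.

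b) Suppose $\mathcal Z(r)=\{z_1,z_2\}$ with $\lambda(r,z_1)<\lambda(r,z_2)$, so that $r>0$. By Lemma 2.1, the sets $\mathcal Z(r')$ accumulate only at $z_1$ and $z_2$ as $r'\to r$. Since $\partial_r\ln R=\lambda/r$, they shrink to $z_2$ as $r'\downarrow r$ and to $z_1$ as $r'\uparrow r$. Both values $\lambda(r,z_i)/z_i$ are thus limits of $\kappa_-(r')$, and $\kappa_+(r)\le\kappa_-$. □

## 3. Optimality of extreme cut-offs

### 3.1. Main result

Because the scales are unknown, it is natural to compare the *t*-test with all rejection regions in $\mathbb R^n$ that are invariant under positive scaling. Let $n_*^{\rm inv}\le n_*$ be the minimum sample size over these regions.

**Theorem 3.1.** *Let $f$ satisfy (2.1), be positive and $C^1$ on $(x_0,\infty)$, and vanish elsewhere, where $-\infty\le x_0<0$. Put $\psi=-f'/f$. Suppose $zf(z)$ has a unique maximizer $z_0$, and*
$$u+(1-ux)\psi(x)\le1/z_0,\qquad x>x_0,\tag{3.1}$$
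*for some real $u$, with $u\ge0$ if $x_0$ is finite. Then, with $n_0=2$ and uniformly in $Q\ge Q_0>1$,*
$$n_*^{\rm inv}\sim n_*\sim\bar n_*\sim z_0(\ln Q)/d,\qquad d\downarrow0.$$

*Proof.* For small $t\ge0$, the density of $(X+t)/(1+ut)$ is $f_t(x)=(1+ut)f(x_t)$, where $x_t=(1+ut)x-t$. If $f_d(x)>0$, the condition on $u$ ensures that $f_t(x)>0$ for all $t\in[0,d]$. On this interval,
$$\partial_t\ln f_t(x)=\frac{u+(1-ux_t)\psi(x_t)}{1+ut}\le\frac1{z_0(1+ut)}.$$
Hence $f_d\le e^{(1+O(d))d/z_0}f$.

Dividing the data by $1+ud$ does not affect a scale-invariant region. Every such region therefore has likelihood ratio at most $e^{(1+O(d))nd/z_0}$, for every $n$. Step 3 above, with $r=0$, gives the matching lower bound. □

### 3.2. Examples

**Example 3.1** (Normal, Student and gamma distributions). The last column shows that (3.1) holds in each case.

| Law of $X$ | $\psi(x)$ | $z_0$ | $u$ | Right side minus left side of (3.1) |
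|---|---|---|---|---|
| $N(0,1)$ | $x$ | $1$ | $\frac12$ | $\frac{(x-1)^2}{2}$ |
| $t_\nu$, $\nu>0$ | $\frac{(\nu+1)x}{\nu+x^2}$ | $1$ | $\frac{\nu-1}{2\nu}$ | $\frac{(\nu+1)(x-1)^2}{2(\nu+x^2)}$ |
| $\mathrm{gamma}(k,1)-k$, $k\ge1$ | $\frac{x+1}{x+k}$ | $\sqrt k$ | $\frac{\sqrt k-1}{2k}$ | $\frac{u(x-\sqrt k)^2}{x+k}$ |

For these laws, which include the Cauchy law, no scale-invariant test needs asymptotically less data than the *t*-test, even if it uses knowledge of $f$.

**Example 3.2** (Truncated normal distribution). Let $f\propto e^{-x^2/2}$ on $[-1,1]$. Then (2.3) holds and $z_0=1$. We show that $\kappa>1$, so extreme cut-offs can be suboptimal even for a symmetric log-concave density.

Write $\mathcal Z(r)=\{z_r\}$ and $\lambda_r=\lambda(r,z_r)$, and let $\tilde f$ be the tilted density of $X$. Integrating $\int_{-1}^1(1-x)\tilde f'(x)\,dx$ by parts and using (2.6) gives
$$\lambda_r/z_r=1+z_r(1-r^2)(1-z_r)-2\tilde f(-1).\tag{3.2}$$

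For fixed $z<1$ and $\lambda>0$, as $r\to0$,
$$\Phi(r,z,\lambda)/r\to zf(z)e^{\lambda/2}\sqrt{2\pi/\lambda}.$$
By convexity in $\lambda$, the minima and minimizers converge as well. It follows that
$$\Phi(r,z_r,1)\ge R^*(r)\ge(1-o(1))\sqrt{2\pi e}\,f(1)r.$$
Since $z_r<1/(1-r)$, this forces $z_r\to1$ and $(1-z_r)/r\to\infty$. The limit of $\Phi/r$ then holds along $z_r$ with $z=1$, and gives $\lambda_r\to1$. Hence $\tilde f(-1)=o(r)$, and (3.2) exceeds 1 for small $r$.

**Example 3.3** (Contaminated normal distributions). Let $f$ be the density of
$$(1-\epsilon)N(0,1)+\tfrac\epsilon2N(L,s^2)+\tfrac\epsilon2N(-L,s^2).$$
Fix $r=1/2$, and let $\Phi^\circ$ and $R^\circ$ refer to $N(0,1)$. Then $|\Phi-\Phi^\circ|\le\epsilon e^{\lambda/2}$ for all $L$ and $s$.

For $\lambda>0$, the function $\Phi^\circ$ tends to 0 as $z\to0$, and to $e^{-3\lambda/2}$ as $z\to\infty$. Outside a compact neighborhood of the maximizer of $R^\circ$, finitely many values of $\lambda$ therefore suffice to bring $\Phi^\circ$ below $\max_zR^\circ$ by a fixed margin. Inside the neighborhood, convexity shows that $R$ and $\lambda$ converge uniformly to their normal values as $\epsilon\to0$. So there are $\epsilon,c>0$ such that $\kappa_-\ge c$ for all $L$ and $s$.

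Now take $L$ large, and then $s$ so small that $\mathcal Z(0)\subset[L-1,L+1]$. By Lemma 2.2, cut-offs with $a_n\to\infty$ need asymptotically at least $(L-1)(\ln Q)/d$ observations. The minimum is at most $(1+o(1))(\ln Q)/(cd)$. The ratio of the two is unbounded in $L$.

## 4. Multiple *t*-tests with split samples

### 4.1. Setup

Here $f$ is any density with mean 0; condition (2.1) is not required. As in [4], assume that $\Lambda(t)=\ln Ee^{tX}$ is finite near 0 and tends to $\infty$ at the right end of its domain.

Let $X'$ be an independent copy of $X$. Assume that $P(|X-X'|\le x)$ is regularly varying at 0 with index $\beta>0$. Condition (4.4) of [4] implies this, with $\beta$ equal to $1+\lambda$ in the notation used there.

Let $S_m^2$ be the mean of $m$ independent copies of $W=(X-X')^2/2$, independent of $\bar X$. Put $N=n+m$ and suppose $m/N\to\theta\in(0,1)$. Define
$$L_N(a)=\frac{P(\bar X+d\ge aS_m)}{P(\bar X\ge aS_m)},$$
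and let $t_0>0$ solve $t\Lambda'(t)=\beta\theta/(1-\theta)$.

### 4.2. Main result

**Theorem 4.1.** *Let $N\to\infty$, $d\ge0$ and $Nd\to\tau<\infty$.*

a) *For every sequence $a_N\to\infty$, $L_N(a_N)\to e^{(1-\theta)\tau t_0}$.*

b) *If $\beta=1$, as holds whenever $f\in L^2$, then $\sup_{a\in\mathbb R}L_N(a)$ has the same limit.*

The proof is in Appendix A4. Inverting as in Step 4, for fixed $Q>1$, gives
$$N_*\sim\frac{\ln Q}{(1-\theta)t_0d}.$$
This is the formula of [4, Theorem 4.1]. Remark (2) after that theorem suggests that the formula requires an upper bound on the growth of the cut-off. Part a) shows that it does not. Part b) shows that, for $\beta=1$, the formula is the minimum over all cut-offs.

## 5. Summary

For the ordinary *t* statistic, the minimum sample size has order $(\ln Q)/d$ under a tail bound on the density and a centering condition. Its constant depends on all cut-offs of order $\sqrt n$ and larger. Extreme cut-offs suffice under (3.1), but not in general.

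When $\kappa_-<\kappa_+$, which requires a tie outside Proposition 2.1 b), we have only bounds on the constant. Unbounded densities are covered only for split samples.

## Appendix: Mathematical Proofs

### A1. The density of the first two sample moments

For a bounded density $q$, let $h_n^q$ be the density of the mean of $n$ independent copies of $\xi=(Y,Y^2)$, where $Y\sim q$.

In cylindrical coordinates about the diagonal of $\mathbb R^3$, we have $dy=(2\sqrt3)^{-1}ds_1\,ds_2\,d\omega$, where $s_1=\sum y_i$, $s_2=\sum y_i^2$ and $\omega\in[0,2\pi)$. So the sum of three copies of $\xi$ has density at most $2\|q\|^3$. Consequently, for $n\ge6$, $h_n^q$ is continuous and
$$h_n^q\le2n^2\|q\|^3.\tag{A1.1}$$

Let $\mathcal Q_K$ be the set of densities with $q(y)\le Ke^{-y^2/K}$, and write $m(q)=E_q\xi$.

**Lemma A1.1.** *Given $K,D,\epsilon>0$, there is $\eta>0$ such that the following holds for all large $n$. If $q\in\mathcal Q_K$, $|v-m(q)|\le\eta$ and $|v'-v|\le D/n$, then*
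$$h_n^q(v)\ge e^{-\epsilon n},\qquad|\ln h_n^q(v')-\ln h_n^q(v)|\le\epsilon.$$

*Proof.* We first check that the classical local limit theorem is uniform on each class $\mathcal Q_{K'}$; see [2] for quantitative results of this kind.

The third moments of $\xi$ are uniformly bounded. The sum of three copies of $\xi$ is uniformly tight and has a uniformly bounded density. A thin strip meets a fixed disc in a set of small area, so the covariance $\Sigma_q$ of $\xi$ is uniformly nondegenerate.

Similarly, the points $w$ of a fixed disc for which $t\cdot w$ is within $\epsilon'$ of a given coset of $2\pi\mathbb Z$ have area $O(\epsilon')$, uniformly in $|t|\ge\delta$. So the characteristic function $\chi$ of $\xi$ satisfies $\sup_{|t|\ge\delta}|\chi(t)|\le1-c(\delta)$. Plancherel's identity gives $\int|\chi|^6\le C$.

Fourier inversion, with a Taylor expansion on $|t|<\delta$ and these two bounds elsewhere, yields
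$$\sup_{q\in\mathcal Q_{K'}}\sup_x\big|n^{-1}h_n^q(m(q)+x/\sqrt n)-\varphi_{\Sigma_q}(x)\big|\to0,\tag{A1.2}$$
where $\varphi_\Sigma$ is the $N(0,\Sigma)$ density.

Now let $\Psi(t)=\ln E_qe^{t\cdot\xi}$ and $q_t=e^{t\cdot\xi-\Psi(t)}q$. For $t$ in a small ball depending only on $K$, all the $q_t$ belong to one class $\mathcal Q_{K'}$. Thus $\Psi''\ge cI$ on this ball.

For small $\eta$, the function $\Psi(t)-t\cdot v$ therefore has an interior minimizer $t$ with $|t|\le2\eta/c$. At this point $m(q_t)=v$, and $\Psi(t)-t\cdot v\ge-|t|\eta$. Both assertions follow from (A1.2) for $q_t$ and the identity
$$h_n^q(w)=e^{n(\Psi(t)-t\cdot w)}h_n^{q_t}(w),$$
once $\eta$ is small enough. □

### A2. Proofs of Lemmas 2.1 and 2.2

Let $\Phi_b$ be the function $\Phi$ for $X+b$. Uniformly in $|b|\le1$ and $0<r\le r'<1$,
$$\Phi_b(r,z,1)\le\sqrt{2\pi e}\,\|f\|rz,\qquad\Phi_b(r,z,\gamma\ln z)\le Crz^{-c}\quad(z\ge C).\tag{A2.1}$$
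The first bound is immediate. The choice of $\lambda$ in the second follows [5, Lemma 3.2].

To prove the second, fix $r''\in(r',1)$. On $\{X+b>(1-r'')z\}$ the density is at most $Cz^{-1-\gamma}$, so this event contributes at most $Crz^{-\gamma/2}$. On its complement $Y^2\ge(r''/r)^2$. The contribution there is at most $z^{-c_1/r^2}\le Crz^{-c_1/2}$, for some $c_1>0$.

*Proof of Lemma 2.1.* If $P(|Y|<1)=0$, then $\Phi\to0$ as $\lambda\to\infty$, so $R=0$. The condition $P(|Y|<1)>0$ is open in $(r,z)$, and for every $r$ it holds for some $z$.

Under this condition, $\Phi$ is strictly convex in $\lambda$ and tends to $\infty$. Its right derivative at 0 is negative, because (2.2) implies $EY^2>r^{-2}$. So the minimizer is unique and positive. Since $\Phi$ is analytic for $\lambda>0$, the implicit function theorem gives the analyticity of $\lambda$ and $R$.

The equation $\partial_\lambda\Phi=0$ says that $\tilde EY^2=1$, whence $\partial_r\ln R=\lambda/r$. As an infimum of continuous functions, $R$ is upper semicontinuous. Together with (A2.1), this gives the limits in $z$ and the assertion about $\mathcal Z(r)$.

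Increasing $r$ keeps $(r,z)$ in $O$ and strictly increases $R$. So $R^*$ is strictly increasing. Finally, at a maximizer, $\partial_z\Phi=0$ says that $\tilde E[Y(1+rY)]=0$. This proves (2.6). □

For Lemma 2.2, put $r_n=(1+a_n^2)^{-1/2}$ and $\Phi_n(z,\lambda)=\Phi_{b_n}(r_n,z,\lambda)$. Define the tilted density
$$q_{n,z,\lambda}(y)=\frac{r_nz\,f(z+r_nzy-b_n)\,e^{\lambda(1-y^2)/2}}{\Phi_n(z,\lambda)}.$$
Let $R_n=R^*(r)$ if $r>0$, and $R_n=\sqrt{2\pi e}\,Mr_n$ if $r=0$. In both cases $R_n/r_n$ has a finite positive limit.

**Lemma A2.1.** *Let $J=[l,L]\subset(0,\infty)$ contain $\mathcal Z(r)$ in its interior. There are $K$ and a bounded Borel function $\lambda(z)\ge0$ on $J$ such that the sets*
$$J_n(\delta)=\{z\in J:\Phi_n(z,\lambda(z))\ge e^{-\delta}R_n\}$$
*have the following properties.*

1) *$\liminf|J_n(\delta)|>0$ for every $\delta>0$.*

2) *Given $\eta>0$, there is $\delta\in(0,1)$ such that, for large $n$ and all $z\in J_n(\delta)$, the density $q=q_{n,z,\lambda(z)}$ satisfies*
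$$q\in\mathcal Q_K,\qquad|m(q)-(-r_n,1)|\le\eta,\qquad\kappa_-(r)-\eta\le\frac{\lambda(z)}z\le\kappa_+(r)+\eta.$$

*Proof.* **Case $r>0$.** Choose a compact neighborhood $J'\subset J$ of $\mathcal Z(r)$ on which $R(r,\cdot)>0$. On $J'$ put $\lambda(z)=\lambda(r,z)$.

Each $z$ in the closure of $J\setminus J'$ admits a $\lambda$ with $\Phi(r,z,\lambda)<R^*(r)$. By joint continuity, this inequality persists with a margin under small changes of $(b,r,z)$. A finite cover then defines $\lambda(z)$ on $J\setminus J'$ so that $J_n(\delta)\subset J'$ for small $\delta$ and large $n$.

On $J'$ the densities $q$ lie in one class $\mathcal Q_K$. Moreover, $\Phi_n(z,\lambda(z))$ and $m(q)$ converge uniformly to continuous limits, the first being $R(r,z)$. This gives 1). It also shows that $J_n(\delta)$ is close to $\mathcal Z(r)$ for small $\delta$ and large $n$, so 2) follows from (2.6).

**Case $r=0$.** Take $\lambda(z)=1$ and put $w(y)=zf(z+r_nzy-b_n)/M$. Then
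$$\Phi_n(z,1)=R_n\int w\varphi,\qquad q=\frac{w\varphi}{\int w\varphi},\qquad0\le w\le L\|f\|/M.$$
Translations and dilations act continuously on $L^1$. So $\int w\varphi$, as a function of $z$, converges to $zf(z)/M$ in $L^1(J)$. This gives 1).

Since $xf(x)\le M$ almost everywhere, $w\le1+o(1)$ almost everywhere on $|y|\le r_n^{-1/2}$, uniformly in $z\in J$. On $J_n(\delta)$, therefore,
$$\int|w-1|\varphi=2\int(w-1)_+\varphi+1-\int w\varphi\le\delta+o(1).$$
Thus the tilted density is nearly normal, although $f$ need not be continuous. As $w$ is bounded, the first two assertions of 2) follow.

Outside any neighborhood of $\mathcal Z(0)$, the essential supremum of $xf(x)$ is less than $M$, by compactness. If $z$ stays a fixed distance from $\mathcal Z(0)$, then $\int w\varphi$ is eventually below a constant less than 1. So $J_n(\delta)$ is close to $\mathcal Z(0)$ for small $\delta$, which gives the third assertion. □

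*Proof of Lemma 2.2.* In this proof $p_n$ refers to the data $X_i+b_n$, and $d$ is either 0 or $d_n$. Write $\mu=(1-r_n^2)z$. Substitution in (2.5) shows that $g_{n,b_n+d}(a_n)$ equals a positive factor not depending on $d$, times $\int_{\mathbb R}H_n(z,d)\,dz$, where
$$H_n(z,d)=r_n^3(\mu+d)_+^2\;p_n\big(\mu,(\mu+d)^2/a_n^2\big).$$

For $z\ge l>0$ and large $n$, pass to $Y_i=(X_i+b_n-z)/(r_nz)$ and tilt. For every $\lambda\ge0$, with $q=q_{n,z,\lambda}$,
$$H_n(z,d)=\frac{(\mu+d)^2}{z^3}\,\Phi_n(z,\lambda)^n\,e^{n\lambda\Delta/2}\,h_n^q(-r_n,1+\Delta),\tag{A2.2}$$
where
$$\Delta=\frac{2d}z+\frac{d^2}{(1-r_n^2)z^2}.$$
By (A1.1), this implies
$$H_n(z,d)\le Cn^2(\mu+d)^2r_n^3\,e^{3\lambda/2+n\lambda\Delta/2}\,\Phi_n(z,\lambda)^{n-3}.\tag{A2.3}$$

**Small and large $z$.** The same calculation, with $Y_i=(X_i+b_n-\mu)/\sqrt w$ and $\lambda=1$, gives
$$p_n(\mu,w)\le Cn^2\big(\sqrt{2\pi ew}\,\|f\|\big)^{n-3}.$$
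Hence $\int_{z<l}H_n\le Cn^2r_n^n(C_0l)^{n-3}$ for large $n$, with $C_0$ independent of $l$. For small $l$ this is eventually at most $(R_n/2)^n$.

For $z>L$, take $\lambda=\gamma\ln z$. Then $n\lambda\Delta$ is bounded, and (A2.1) and (A2.3) give
$$H_n\le Cn^2r_n^nz^{2+3\gamma/2}(Cz^{-c})^{n-3}.$$
For large $L$, the integral over $z>L$ is also eventually at most $(R_n/2)^n$. Fix such $l$ and $L$, and apply Lemma A2.1.

**The main part.** Given $\epsilon>0$, choose $\eta\le\epsilon$ by Lemma A1.1, and then $\delta$ by Lemma A2.1. By (A2.2), uniformly on $J_n(\delta)$,
$$\left|\ln\frac{H_n(z,d_n)}{H_n(z,0)}-\frac{\tau\lambda(z)}z\right|\le\epsilon+o(1).\tag{A2.4}$$
On $J\setminus J_n(\delta)$, (A2.3) gives $H_n\le Cn^2e^{-\delta n}R_n^n$.

Apply the two lemmas again, with $\delta/4$ in place of $\epsilon$. For some $\delta'\le\delta/4$, we get $H_n(z,0)\ge ce^{-\delta n/2}R_n^n$ on $J_n(\delta')$, a set whose measure is bounded below. Hence
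$$\int_{J_n(\delta)}H_n(z,0)\,dz\ge ce^{-\delta n/2}R_n^n.$$
For both values of $d$, the integral outside $J_n(\delta)$ is negligible compared with this. The lemma follows from (A2.4) and Lemma A2.1 on letting $\epsilon\to0$.

When $r=0$, the argument uses only the weaker assumptions stated in the lemma. □

### A3. Proof of Lemma 2.3

Let $b_n\to0$, and let $\mu$ and $s$ be the sample means of $X_i+b_n$ and $(X_i+b_n)^2$. The next lemma holds for every density $f$. It uses the standard device of conditioning on all observations outside a regular part of the distribution.

**Lemma A3.1.** *Let $\Theta_n(\mu,s)$ be smooth on $\{\mu^2<s\}$, with $|\Theta_n-\mu|\le D/n$. Suppose that $\partial_\mu\Theta_n\to1$ uniformly on $\{s\ge s_0\}$, for each $s_0>0$. Given $\epsilon>0$, there are events $G_n$ and $c>0$ such that, for large $n$ and all Borel $B\subset\mathbb R^2$,*
$$P\big((\Theta_n(\mu,s),s)\in B,\ G_n\big)\le e^\epsilon P\big((\mu,s)\in B\big).$$
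*For all $i\ne j$, the event $G_n^c$ is contained in an event $F_{ij}$ that is independent of $(X_i,X_j)$ and has probability at most $e^{-cn}$.*

*Proof.* Choose a bounded Borel set $I$ on which $f$ is bounded, with $p=P(X\in I)>0$. The densities $q_n$ of $X+b_n$ given $X\in I$ lie in one class $\mathcal Q_K$.

Let $k$ count the indices with $X_i\in I$, and let $v$ be the mean of $(X_i+b_n,(X_i+b_n)^2)$ over these indices. Put
$$G_n=\{k\ge pn/2,\ |v-m(q_n)|\le\eta\}.$$
Here $\eta$ is given by Lemma A1.1 for $\epsilon/2$. Reduce it, if necessary, so that $s$ is bounded away from 0 on $G_n$.

Let $F_{ij}$ be the complement of the same event formed without $X_i$ and $X_j$, with $\eta/2$ in place of $\eta$. Since $I$ is bounded, $G_n^c\subset F_{ij}$ for large $n$. Hoeffding's inequality gives $P(F_{ij})\le e^{-cn}$.

Condition on which observations lie in $I$, and on the values of the others. Then $(\mu,s)$ is $(k/n)v$ plus a constant, and $v$ has density $h_k^{q_n}$. Replacing $\mu$ by $\Theta_n$ moves $v$ by at most $D/k$. By Lemma A1.1, the conditional density $h$ of $(\mu,s)$ satisfies $h(\mu,s)\le e^{\epsilon/2}h(\Theta_n,s)$ on $G_n$.

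For the relevant $s$, the map $\mu\mapsto\Theta_n$ is injective with derivative $1+o(1)$. A change of variables completes the proof. □

*Proof of Lemma 2.3.* Write $d=d_n$ and $s_d=s+2d\mu+d^2$, and take $\Theta_n=(\mu+d)\sqrt{s/s_d}$. Since $|\sqrt{s_d}-\sqrt s|\le|d|$ and $|\mu+d|\le\sqrt{s_d}$,
$$|\Theta_n-\mu|\le2|d|,\qquad\partial_\mu\Theta_n=\sqrt{s/s_d}\,\big(1-d(\mu+d)/s_d\big)\to1$$
as required. The map $(\mu,s)\mapsto\mu/\sqrt{s-\mu^2}$ takes $(\mu,s)$ to $A_{n,b_n}$ and $(\Theta_n,s)$ to $A_{n,b_n+d}$. Hence
$$P_{n,b_n+d}(B_n)\le e^\epsilon P_{n,b_n}(B_n)+P(A_{n,b_n+d}\in B_n,\ G_n^c).\tag{A3.1}$$

Next we show that, for any sets $B_n'$ shrinking to 0,
$$P_{n,b_n}(B_n')\ge e^{-o(n)}|B_n'|.\tag{A3.2}$$
Given $\epsilon'>0$, there is a bounded interval $I'$ with $P(X\in I')\ge e^{-\epsilon'}$ and $E[X;X\in I']=0$. To find it, truncate the two sides so that their first moments equal a common value, and let that value increase to $EX^+=EX^-$.

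Let $q_n'$ be the density of $X+b_n$ given $X\in I'$. Then $m(q_n')\to(0,w_0)$ for some $w_0>0$. The density of $(\mu,s)$ is at least $e^{-\epsilon'n}h_n^{q_n'}$. By Lemma A1.1, it is at least $e^{-2\epsilon'n}$ on a fixed neighborhood of $(0,w_0)$. Now (2.5) gives (A3.2).

In case a), $B_n$ contains $[a_n^+,a_n^++1/n]$. So (A3.1), (A3.2) and $P(G_n^c)\le e^{-cn}$ finish the proof.

In case b), it remains to show that, for Borel $B\subset[-1/2,1/2]$,
$$P(A_{n,b_n+d}\in B,\ G_n^c)\le Cn^3e^{-cn}|B|.\tag{A3.3}$$
Put $x_j=X_j+b_n+d$, $\sigma^2=n^{-1}\sum x_j^2$ and $U=\bar x/\sigma$. If $A_{n,b_n+d}\in B$, then $U$ lies in the image of $B$ under $a\mapsto a/\sqrt{1+a^2}$. This image is a subset of $[-1/2,1/2]$ of measure at most $|B|$.

If, in addition, $i$ minimizes $|x_i|$, then $|x_i|\le\sigma\le\sum_{j\ne i}|x_j|$. Therefore
$$\frac{\partial U}{\partial x_i}=\frac{1-x_iU/\sigma}{n\sigma}\ge\frac1{2n\sum_{j\ne i}|x_j|}.$$

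With the other coordinates fixed, this derivative has the sign of $\sum_{j\ne i}x_j^2-x_i\sum_{j\ne i}x_j$. So the set where it is positive is an interval, on which $U$ is injective. The relevant values of $x_i$ thus have measure at most $2n|B|\sum_{j\ne i}|x_j|$.

Integrating over $x_i$ first, the left side of (A3.3) is at most
$$2n\|f\|\,|B|\sum_i\sum_{j\ne i}E\big[|x_j|\mathbf 1_{F_{ij}}\big].$$
Since $F_{ij}$ is independent of $X_j$ and $E|X|<\infty$, this proves (A3.3). □

### A4. Proof of Theorem 4.1

It suffices to consider sequences $a_N\to a\in[-\infty,\infty]$. Put $\zeta=a_NS_m$, $T_n(x)=P(\bar X\ge x)$ and $\nu_0=\Lambda'(t_0)$. Then
$$L_N(a_N)=\frac{ET_n(\zeta-d)}{ET_n(\zeta)}.$$
As in [4], we localize $\zeta$. The difference is that the cut-off varies with $N$ throughout the argument.

**The ratio for a given $\zeta$.** Let $\Lambda^*$ be the Legendre transform of $\Lambda$. Put $t(x)=(\Lambda')^{-1}(x)$ for $0<x<\sup\Lambda'$, and $t(x)=0$ for $x\le0$. If $x_n\to x\in[-\infty,\sup\Lambda')$, then
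$$T_n(x_n-d)/T_n(x_n)\to e^{(1-\theta)\tau t(x)}.\tag{A4.1}$$
For $x>0$ this follows from Petrov's theorem [10], which states that
$$T_n(x)\sim\frac{e^{-n\Lambda^*(x)}}{t(x)\sqrt{2\pi n\Lambda''(t(x))}}$$
uniformly on compact subsets of $(0,\sup\Lambda')$. For $x\le0$, we have $T_n(x_n)=e^{-o(n)}$, and Lemma A3.1 applies with $\Theta_n=\mu+d$.

It remains to show that the event $\{|\zeta-\nu_0|\ge\delta\}$ in case a), or $\{\zeta\ge\nu_0+\delta\}$ in case b), contributes $o(ET_n(\zeta))$ to $ET_n(\zeta-d)$.

If $a\le0$, then $P(\zeta\le\epsilon)\to1$ for every $\epsilon>0$. So $ET_n(\zeta)=e^{-o(N)}$, while $T_n(\nu_0)$ is exponentially small. Assume from now on that $a>0$.

**The lower tail of $\zeta$.** Let $\mathcal L(t)=Ee^{-tW}$. By Karamata's Abelian theorem, $\mathcal L$ is regularly varying at $\infty$ with index $-\beta/2$. Also, with $\hat f$ the characteristic function of $X$,
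$$\sqrt t\,\mathcal L(t)=(2\pi)^{-1/2}\int|\hat f(v)|^2e^{-v^2/(2t)}\,dv\tag{A4.2}$$
is nondecreasing in $t$.

Put $\ell(t)=\lim\mathcal L(ta_N^2)/\mathcal L(a_N^2)$ and $\Gamma(x)=\inf_{t>0}e^{tx^2}\ell(t)$. We claim that, for $x>0$,
$$P(\zeta\le x)^{1/m}/\mathcal L(a_N^2)\to\Gamma(x).\tag{A4.3}$$
The upper bound is Chernoff's inequality. For finite $a$, the lower bound follows from Cramér's theorem and the continuity of $\Gamma$.

For $a=\infty$ we have $\ell(t)=t^{-\beta/2}$, so $\Gamma(x)$ is a constant times $x^\beta$. Fix $x'<x$ and tilt by $e^{-ta_N^2W}$ with $t=\beta/(2x'^2)$. The tilted Laplace transform of $a_N^2W$ converges to $(1+v/t)^{-\beta/2}$ for $v>-t$. Its mean therefore tends to $x'^2$, and its variance is bounded. Chebyshev's inequality gives, for every $\epsilon>0$,
$$P(\zeta\le x)\ge(1-o(1))\big[e^{t(x'^2-\epsilon)}\mathcal L(ta_N^2)\big]^m.$$
Letting $\epsilon\downarrow0$ and $x'\uparrow x$ proves (A4.3).

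Chernoff's inequality and (A4.2) also give
$$P(\zeta\le x)\le[e\,x\,\mathcal L(a_N^2)]^m,\qquad x\ge1.\tag{A4.4}$$

**Localization.** Let $I(x)=\theta\ln\Gamma(x)-(1-\theta)\Lambda^*(x)$, with $I(0)=-\infty$. Then
$$ET_n(\zeta)\ge T_n(\nu_0)P(\zeta\le\nu_0)=\mathcal L(a_N^2)^me^{N(I(\nu_0)+o(1))}.$$
Combine (A4.4) with $T_n(x)\le e^{-n(t_0x-\Lambda(t_0))}$ and sum over unit intervals. This shows that $\{\zeta>C\}$ contributes negligibly if $C$ is large.

For large $N$, the event $\{|\zeta-x|<\epsilon\}$ contributes at most $T_n(x-2\epsilon)P(\zeta\le x+\epsilon)$. By (A4.3) and the lower semicontinuity of $\Lambda^*$, this is negligible for small $\epsilon$ whenever $I(x)<I(\nu_0)$. By a finite cover, every compact set on which $I<I(\nu_0)$ is negligible.

If $a=\infty$, then $I$ is strictly concave and $I'(\nu_0)=\theta\beta/\nu_0-(1-\theta)t_0=0$. So $\nu_0$ is its unique maximizer, and (A4.1) proves a).

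Finally, let $a<\infty$ and $\beta=1$. By (A4.2),
$$\Gamma(x)/x=\inf_{t>0}e^t\,\ell(t/x^2)/x$$
is nonincreasing. The function $\theta\ln x-(1-\theta)\Lambda^*(x)$ has its unique maximum at $\nu_0$. Hence $I(x)<I(\nu_0)$ for $x>\nu_0$, and (A4.1) gives $\limsup L_N(a_N)\le e^{(1-\theta)\tau t_0}$. Together with a), this proves b).

If $f\in L^2$, the density of $X-X'$ is continuous and positive at 0, so indeed $\beta=1$. □
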